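# Sharp complexity of the proximal point algorithm for smooth DC functions under pinched negative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many iterations the proximal point algorithm for DC functions needs to reach a point with gradient norm at most $\epsilon$, when the objective has bounded Hessian and is bounded from below, and its decomposition may be chosen freely before the run. In Euclidean space, order $\epsilon^{-2}$ iterations suffice. On every Hadamard manifold of dimension at least two with pinched negative curvature, the worst case has exact order $\epsilon^{-3}$. For each small $\epsilon$, one objective requires that many iterations for all differentiable decompositions and all stepsizes, and the squared-distance decomposition attains this order with suitably short steps. If the stepsizes stay above a fixed positive constant, the worst case for that decomposition on the hyperbolic plane has exact order $\epsilon^{-4}$. Both lower bounds also hold for the Busemann DC algorithm.

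**Keywords** Nonconvex optimization · proximal point algorithm · DC functions · Hadamard manifolds · iteration complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 53C21

## 1 Introduction

The proximal point algorithm of Martinet [1] and Rockafellar [2] minimizes a convex function through a sequence of regularized subproblems. Ferreira and Oliveira [3] carried it to Hadamard manifolds. Sun, Sampaio and Candido [4] adapted it to DC functions, that is, differences of convex functions, on $\mathbb R^n$. Souza and Oliveira [5] combined the two extensions. For the problem

$$\min_{x\in M} f(x)=g(x)-h(x),\tag{1}$$

with $g,h$ convex on a Hadamard manifold $M$, their algorithm DCPPA chooses $w^k\in\partial h(x^k)$ and computes

$$y^k=\exp_{x^k}(c_kw^k),\qquad x^{k+1}=\arg\min_{x\in M}\Big\{g(x)+\frac1{2c_k}d^2(x,y^k)\Big\}.\tag{2}$$

They proved that, for stepsizes $c_k$ in a fixed interval $[b,c]\subset(0,\infty)$, the cluster points of a bounded sequence are critical.

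A function has many decompositions (1), and we ask how fast the algorithm is with the best one. Suppose that $\|\operatorname{Hess}f\|\le L$ and $f(x^0)-\inf f\le\Delta$, and let $N_\epsilon$ be the first index $k$ with $\|\operatorname{grad}f(x^k)\|\le\epsilon$. One can always take $h=\frac L2d^2(\cdot,x^0)$, which we call the standard decomposition. In $\mathbb R^n$ it gives $N_\epsilon=O(L\Delta/\epsilon^2)$; see [6]–[8] for tight Euclidean results on the related DC algorithm. Gradient descent achieves the same order on every complete manifold, whatever the curvature [9].

For DCPPA, the descent inequality of [5] gives $\min_{k<N}d(x^k,x^{k+1})=O(N^{-1/2})$. Further DC methods on manifolds are studied in [10]–[14]. As far as we know, the available complexity bounds either measure the step length, or reach the gradient through Lipschitz constants of the components on a set containing the iterates. They leave open whether some decomposition matches gradient descent.

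We show that under pinched negative curvature no differentiable decomposition does so in the worst case. Let $K$ denote the sectional curvature, let $\dim M\geq2$, and let $\epsilon$ be small compared with $L$ and $\Delta$.

1. If $-\kappa^2\le K\le0$, the standard decomposition with $c_k=1/(L+\kappa\|w^k\|)$ gives $N_\epsilon\le10L\Delta\epsilon^{-2}(1+4\kappa\Delta/\epsilon)$ (Theorem 3).
2. If $-\kappa^2\le K\le-1$, there is one function, depending on $\epsilon$, for which all differentiable decompositions and all positive stepsizes give $N_\epsilon\ge a(\kappa)L\Delta^2/\epsilon^3$ (Theorem 4).
3. On the hyperbolic plane, with the standard decomposition and $c_k\ge b$ for a fixed $b>0$, the worst case has exact order $L\Delta^3/\epsilon^4$ (Theorems 3 and 5).

Thus, for the standard decomposition on the hyperbolic plane, short steps are faster than long ones by a full power of $\epsilon$.

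The closest earlier idea is that strongly convex functions on large hyperbolic balls are badly conditioned; see Hamilton and Moitra [15] and Criscitiello and Boumal [16, 17]. Those papers, and the recent [18, 19], prove curvature-dependent oracle bounds for convex problems. Our bounds concern a specific method on a nonconvex class, where gradient descent pays nothing for curvature. Poor conditioning of $h$ somewhere is not enough here, because $h$ may be tailored to $f$ and to the trajectory. We use the proximal term in (2) instead. Its Hessian across the direction of $w^k$ is at least of order $\|w^k\|$, so when $w^k$ is large the iterates can move quickly only along a geodesic. We construct an objective that forces $w^k$ to be large and obstructs descent along geodesics.

Sect. 2 collects the geometric tools, and Sect. 3 defines the function class and its decompositions. The upper bounds are proved in Sect. 4 and the general lower bound in Sect. 5. Sect. 6 contains the example in the hyperbolic plane and an application to the Busemann DC algorithm of [12].

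## 2 Basic Concepts

Throughout, $M$ is a Hadamard manifold of finite dimension at least two, and geodesics have unit speed. The next two theorems are standard; see [20] and [21, Chapter II.1].

**Theorem 1 (Hessian comparison)** *Let $p\in M$ and $r=d(\cdot,p)$. Write $v^\perp$ for the component of $v$ orthogonal to $\operatorname{grad}r$.*

1. *If $-\kappa^2\le K\le0$, then $\|v\|^2\le\operatorname{Hess}(r^2/2)(v,v)\le(1+\kappa r)\|v\|^2$.*
2. *If $-\kappa^2\le K\le-1$, then, away from $p$,*
$$\coth r\,\|v^\perp\|^2\le\operatorname{Hess}r(v,v)\le(\kappa+1/r)\|v^\perp\|^2.$$
*In particular, $\operatorname{Hess}(\cosh r)(v,v)\ge\cosh r\,\|v\|^2$ and $\|\nabla_v\operatorname{grad}r\|\le(\kappa+1/r)\|v^\perp\|$.*

**Theorem 2 (Triangle comparison)** *Suppose that $K\le-1$. Let $\gamma_1,\gamma_2$ be geodesics of lengths $l_1,l_2>0$ with the same initial point, and define $\vartheta\in[0,\pi]$ by*
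$$\cosh d(\gamma_1(l_1),\gamma_2(l_2))=\cosh(l_1-l_2)+2\sinh l_1\sinh l_2\sin^2(\vartheta/2).$$
*Then $\sinh\big(\tfrac12d(\gamma_1(t),\gamma_2(t))\big)\le\sinh t\,\sin(\vartheta/2)$ for $0\le t\le\min\{l_1,l_2\}$.*

We also need to know that a curve following an almost parallel direction stays near a geodesic, even if it moves back and forth.

**Proposition 1** *Suppose that $-\kappa^2\le K\le0$ with $\kappa\ge1$. Let $X:[0,T]\to M$ be a curve with $d(X(t),X(0))\le S$, and let $\nu$ be a unit vector field along it, both continuous and piecewise $C^1$. Write $\dot X^\perp$ for the component of $\dot X$ orthogonal to $\nu$, and set*
$$s(t)=\int_0^t\langle\dot X,\nu\rangle,\qquad \Gamma(s)=\exp_{X(0)}(s\nu(0)),\qquad \beta=e^{2\kappa(S+1)}\int_0^T\big(\|\dot X^\perp\|+\|\nabla_t\nu\|\big).$$
*If $\beta<1$, then $|s(t)|<S+1$ and $d(X(t),\Gamma(s(t)))\le\beta$ for all $t$.*

*Proof* Fix $t_*$ such that $|s|\le S+1$ on $[0,t_*]$. The curve
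$$Z(t)=\exp_{X(t)}\big((s(t_*)-s(t))\nu(t)\big)$$
joins $\Gamma(s(t_*))$ to $X(t_*)$. In its velocity the tangential terms cancel. What remains is the value, at parameter $s(t_*)-s(t)$, of the normal Jacobi field with initial data $\dot X^\perp$ and $\nabla_t\nu$. Since $|K|\le\kappa^2$, the Jacobi equation gives
$$\|\dot Z\|\le e^{2\kappa(S+1)}\big(\|\dot X^\perp\|+\|\nabla_t\nu\|\big).$$
Hence $d(X(t_*),\Gamma(s(t_*)))\le\beta$, and so $|s(t_*)|\le S+\beta<S+1$. By continuity, $|s|$ never reaches $S+1$. □

## 3 Convexity and DC Decompositions

A function on $M$ is *convex* if its restriction to every geodesic is convex. Fix $x^0\in M$. For $L,\Delta>0$, let $\mathcal F(L,\Delta)$ be the class of $C^2$ functions $f:M\to\mathbb R$ with
$$\|\operatorname{Hess}f\|\le L\ \text{ on }M,\qquad f(x^0)-\inf f\le\Delta.$$
A *differentiable decomposition* of $f$ is a pair of differentiable convex functions $g,h:M\to\mathbb R$ with $f=g-h$. No growth condition and no Lipschitz condition on their gradients is imposed. By Theorem 1, every $f\in\mathcal F(L,\Delta)$ has the *standard decomposition*
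$$h=\tfrac L2d^2(\cdot,x^0),\qquad g=f+h.$$

**Proposition 2** *Let $(g,h)$ be a differentiable decomposition of a $C^2$ function $f$. For every geodesic $\gamma:[0,T]\to M$,*
$$(h\circ\gamma)'(T)-(h\circ\gamma)'(0)\ge\int_0^T\max\{0,-(f\circ\gamma)''\}\,dt.$$

*Proof* Both $(h\circ\gamma)'$ and $(h\circ\gamma)'+(f\circ\gamma)'$ are nondecreasing. On each interval where $(f\circ\gamma)''<0$, the increase of $(h\circ\gamma)'$ is therefore at least the integral of $-(f\circ\gamma)''$. Sum over these intervals. □

## 4 Proximal Point Algorithm

For a differentiable decomposition, the method of [5] reads as follows. We allow arbitrary positive stepsizes.

**Algorithm (DCPPA)**

**Step 1:** Start at $x^0$ with $k=0$.

**Step 2:** Set $w^k=\operatorname{grad}h(x^k)$, choose $c_k>0$, and set $y^k=\exp_{x^k}(c_kw^k)$.

**Step 3:** Let $x^{k+1}$ minimize $g+Q_k$, where $Q_k=\frac1{2c_k}d^2(\cdot,y^k)$. Stop if $x^{k+1}=x^k$; otherwise increase $k$ and repeat from Step 2.

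Write $\delta_k=d(x^k,x^{k+1})$, and let $\gamma_k:[0,\delta_k]\to M$ be the geodesic from $x^k$ to $x^{k+1}$. Steps 2 and 3 give
$$w^k=-\operatorname{grad}Q_k(x^k),\qquad w^{k+1}=-\operatorname{grad}Q_k(x^{k+1})-\operatorname{grad}f(x^{k+1}).\tag{3}$$
In particular, the algorithm stops only at a zero of $\operatorname{grad}f$. Dividing $f,g,h,\epsilon,\Delta$ by $L$ and multiplying $c_k$ by $L$ changes neither the iterates nor $N_\epsilon$. So we may take $L=1$ when convenient.

**Proposition 3** *The function $f$ is nonincreasing along $\gamma_k$, and*
$$f(x^k)-f(x^{k+1})\ge\delta_k\int_0^{\delta_k}\operatorname{Hess}Q_k(\dot\gamma_k,\dot\gamma_k)\,dt.\tag{4}$$

*Proof* We have $f=(g+Q_k)-(h+Q_k)$. The first term is convex and minimal at $x^{k+1}$, and the second is convex and minimal at $x^k$. This gives the monotonicity. By convexity and (3),
$$h(x^{k+1})-h(x^k)\ge-\delta_k(Q_k\circ\gamma_k)'(0),\qquad g(x^k)-g(x^{k+1})\ge\delta_k(Q_k\circ\gamma_k)'(\delta_k).$$
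Their sum is (4), which is a form of [5, (12)]. □

**Proposition 4** *Suppose that $-\kappa^2\le K\le0$, $f\in\mathcal F(L,\Delta)$ and $\kappa\epsilon\le L$. Use the standard decomposition, and set $r_k=d(x^k,x^0)$ and $H_k=3L+2/c_k+2\kappa Lr_k$. Then*
$$f(x^k)-f(x^{k+1})\ge\Big(\frac L2+\frac1{c_k}\Big)\delta_k^2,\tag{5}$$
*and, if $\|\operatorname{grad}f(x^k)\|>\epsilon$,*
$$f(x^k)-f(x^{k+1})\ge\frac{\epsilon^2}{2H_k}.\tag{6}$$

*Proof* The functions $g+Q_k$ and $h+Q_k$ are strongly convex with moduli $1/c_k$ and $L+1/c_k$, and are minimal at $x^{k+1}$ and $x^k$ respectively. Adding the two quadratic growth inequalities gives (5).

Next, $d(x^k,y^k)=c_kLr_k$ and $\kappa\epsilon/H_k\le1$. On the ball of radius $\epsilon/H_k$ about $x^k$, Theorem 1 therefore bounds $\operatorname{Hess}(g+Q_k)$ by
$$L+L(2+\kappa r_k)+\frac{2+\kappa c_kLr_k}{c_k}=H_k.$$
The gradient of $g+Q_k$ at $x^k$ is $\operatorname{grad}f(x^k)$. Moving a distance $\epsilon/H_k$ against it decreases $g+Q_k$ by at least $\epsilon^2/(2H_k)$. The minimizer $x^{k+1}$ does at least as well, and $(h+Q_k)(x^{k+1})\ge(h+Q_k)(x^k)$. This proves (6). □

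**Theorem 3** *Suppose that $-\kappa^2\le K\le0$, $f\in\mathcal F(L,\Delta)$, $\epsilon>0$ and $\kappa\epsilon\le L$. Use the standard decomposition.*

1. *If $c_k=1/(L+\kappa\|w^k\|)$ for all $k$, or if $c_k=1/(L+4\kappa L\Delta/\epsilon)$ for all $k$, then*
$$N_\epsilon\le\frac{10L\Delta}{\epsilon^2}\Big(1+\frac{4\kappa\Delta}{\epsilon}\Big).$$
2. *If $c_k\ge b>0$ for all $k$, then*
$$N_\epsilon\le\frac{(12L+8/b)\Delta}{\epsilon^2}+\frac{32\kappa^2L\Delta^3}{\epsilon^4}.$$

*Proof* For item 1, let $k<N_\epsilon$ and suppose that $r_j\le4\Delta/\epsilon$ for all $j\le k$. Since $\|w^j\|=Lr_j$, either rule satisfies
$$L(1+\kappa r_j)\le1/c_j\le L(1+4\kappa\Delta/\epsilon),$$
so $H_j\le5/c_j$. The geometric mean of (5) and (6) gives $f(x^j)-f(x^{j+1})\ge\epsilon\delta_j/4$. Summing over $j\le k$ yields $r_{k+1}\le4\Delta/\epsilon$. By induction, $H_k\le5L(1+4\kappa\Delta/\epsilon)$ for every $k<N_\epsilon$. Now sum (6).

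For item 2, take any integer $N\le N_\epsilon$. By (5) and the Cauchy–Schwarz inequality, $r_k\le\sqrt{2N\Delta/L}$ for $k\le N$. Summing (6) gives
$$N\le\frac{2\Delta}{\epsilon^2}\Big(3L+\frac2b+2\kappa\sqrt{2NL\Delta}\Big).$$
The conclusion follows, because $N\le A_1+A_2\sqrt N$ implies $N\le2A_1+A_2^2$. □

*Remark 1* Suppose that the decomposition is changed at every iteration, with $h=\frac L2d^2(\cdot,x^k)$ and $c_k=1/L$. Then (6) applies with $r_k=0$ and gives $N_\epsilon\le10L\Delta/\epsilon^2$. The slowdown proved below is the cost of keeping one decomposition for the whole run.

## 5 Lower Bound for All Differentiable Decompositions

In this section $-\kappa^2\le K\le-1$, and $L=1$ until Theorem 4. The letter $C$ denotes positive constants depending only on $\kappa$. Set $\ell=\Delta/(10\epsilon)$. We assume that $\epsilon$ and $1/\ell$ are sufficiently small in terms of $\kappa$.

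### 5.1 The objective function

Choose a geodesic $\sigma:\mathbb R\to M$ with $\sigma(\ell)=x^0$, and put $p=\sigma(0)$ and $r=d(\cdot,p)$. The objective will be close to a multiple of $r$, with two modifications. A fast oscillation forces $h$ to grow quadratically. Small obstacles interrupt descent along $\sigma$ without creating stationary points.

Fix a smooth function $\phi$ with $0\le\phi'\le1$, $\phi=3/2$ on $[0,1]$, and $\phi(t)=t$ for $t\ge2$. For each integer $j\ge3$, choose a point $q_j$ at distance $1$ from $\sigma(j)$, in a direction orthogonal to $\dot\sigma(j)$. Set
$$s_j=d(\cdot,q_j)-1,\qquad V_j=\operatorname{grad}r-\operatorname{grad}s_j.$$
Then $\|V_j(\sigma(j))\|=\sqrt2$. Within distance $1/2$ of $\sigma(j)$, the Hessians of $r$ and $s_j$ have norm at most $\kappa+2$. Hence $\|V_j\|\ge1$ on the ball $U_j$ with center $\sigma(j)$ and radius $1/(5\kappa+10)$. These balls are disjoint.

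Let $\chi_j:M\to[0,1]$ be a smooth radial cutoff, supported in $U_j$ and equal to $1$ near $\sigma(j)$, with gradient and Hessian bounded by $C$. Fix $\alpha\in(0,1]$, depending only on $\kappa$, such that $\alpha\|\operatorname{grad}\chi_j\|\le1/4$. Define
$$u=\phi(r)-\alpha\sum_{j\ge3}\chi_j\sin\Big(\frac{2(r-j+s_j)}{\alpha}\Big),\qquad f=8\epsilon u+\frac{\epsilon^2}2\cos\frac{\phi(r)}\epsilon.\tag{7}$$

**Proposition 5** *The function $f$ is smooth and belongs to $\mathcal F(1,\Delta)$. There are constants $C_0\ge1$ and $t_1\in(0,1]$, depending only on $\kappa$, such that:*

1. *$\|\operatorname{grad}f\|\le G:=C_0\epsilon\le1$ and $|f-8\epsilon r|\le25\epsilon$ on $M$;*
2. *$\|\operatorname{grad}f\|>\epsilon$ wherever $r\ge2$;*
3. *$f(\sigma(j-t_1))\ge f(\sigma(j))+3t_1\epsilon$ for every integer $j\ge3$.*

*Proof* By Theorem 1, the gradient and Hessian of $u$ are bounded by $C$. Also $|u-r|\le5/2$. This gives item 1, together with
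$$\|\operatorname{Hess}f\|\le\tfrac12+C\epsilon\le1,\qquad f(x^0)-\inf f\le8\epsilon\ell+50\epsilon\le\Delta.$$

The vector $V_j$ is orthogonal to $\operatorname{grad}(r+s_j)$, and $\langle\operatorname{grad}r,V_j\rangle=\|V_j\|^2/2$. So on $U_j$,
$$\langle\operatorname{grad}u,V_j\rangle\ge\tfrac12\|V_j\|^2-\tfrac14\|V_j\|\ge\tfrac14\|V_j\|.$$
At the other points with $r\ge2$ we have $\operatorname{grad}u=\operatorname{grad}r$. Thus $\|\operatorname{grad}f\|\ge2\epsilon-\epsilon/2$ wherever $r\geq2$, which proves item 2.

Finally, $(s_j\circ\sigma)'(j)=0$, so $(u\circ\sigma)'(j)=1-2=-1$. By the Hessian bound, $u(\sigma(j-t_1))\ge u(\sigma(j))+t_1/2$ for some $t_1$ depending only on $\kappa$. Item 3 follows when $\epsilon\le t_1$. □

**Proposition 6** *For every differentiable decomposition of $f$ and every geodesic $\gamma:[0,T]\to M$,*
$$(h\circ\gamma)'(T)-(h\circ\gamma)'(0)\ge T/30-1.\tag{8}$$

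*Proof* Write $r$ for $r\circ\gamma$. This function is convex, and $\ddot r\ge1-\dot r^2$ where $r>0$. Hence $\{|\dot r|<1/2\}$ has measure at most $4/3$, while $\{r<2\}$ has measure at most $4$. The rest of $[0,T]$ consists of at most two intervals, of total length at least $T-6$. On each such interval $I$, the function $r$ is monotone and
$$(f\circ\gamma)''\le-\tfrac12\cos(r/\epsilon)\,\dot r^2+C\epsilon.$$
The integral of $\max\{0,\cos(t/\epsilon)\}$ over an interval of length $\Lambda$ is at least $\Lambda/\pi-2\epsilon$. Using $|\dot r|\ge1/2$ and changing variables, we obtain
$$\int_I\max\{0,\cos(r/\epsilon)\}\,\dot r^2\,dt\ge\frac{|I|}{4\pi}-\epsilon.$$
By Proposition 2, the left side of (8) is at least $(T-6)/(8\pi)-\epsilon-C\epsilon T$. For small $\epsilon$ this exceeds $T/30-1$. □

We measure the deviation from $\sigma$ by
$$\rho(x)=d\big(x,\sigma(r(x))\big).$$
This function is nonnegative and $2$-Lipschitz, and $\rho(x^0)=0$. The next result says that descent along a long geodesic segment must reduce $\rho$.

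**Proposition 7** *There is $D\ge400$, depending only on $\kappa$, with the following property. If $\gamma:[0,D]\to M$ is a geodesic with $r(\gamma(0))\ge D+3$ and*
$$f(\gamma(t'))\le f(\gamma(t))+t_1\epsilon\qquad(0\le t\le t'\le D),\tag{9}$$
*then $\rho(\gamma(D))\le\rho(\gamma(0))-D/3$.*

*Proof* The constants $C$ below do not depend on $D$. Put $R=r(\gamma(0))$, $\rho_0=\rho(\gamma(0))$ and $\varphi=\cosh(r\circ\gamma)$.

By (9) and Proposition 5, $r(\gamma(D))\le r(\gamma(t))+7$, so $\varphi(D)\le e^7\varphi(t)$ for all $t$. Since $\varphi''\ge\varphi$, we also have
$$\varphi(t)\le e^{-t}\varphi(0)+e^{t-D}\varphi(D).$$
Combining the two inequalities at $t=D-8$ gives $\varphi(D)\le Ce^{-D}\cosh R$.

Let $\bar\gamma$ be the geodesic from $\gamma(0)$ to $p$. The comparison angle of $\gamma$ and $\bar\gamma$ in Theorem 2 satisfies
$$\sin^2(\vartheta/2)\le\frac{\varphi(D)}{2\sinh R\sinh D}\le Ce^{-2D}.$$
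Therefore
$$d(\gamma(t),\bar\gamma(t))\le Ce^{t-D}\qquad(0\le t\le D).\tag{10}$$
Applying Theorem 2 to the geodesics from $p$ to $\gamma(0)$ and to $\sigma(R)$ gives
$$\sinh\frac{\rho(\bar\gamma(t))}2\le\frac{\sinh(R-t)}{\sinh R}\sinh\frac{\rho_0}2\le e^{-t}\sinh\frac{\rho_0}2.\tag{11}$$

Suppose that $\rho_0\le D/2$. By (10) and (11),
$$d(\gamma(t),\sigma(R-t))\le Ce^{-D/4}\qquad(D/2\le t\le D/2+2).$$
Choose $t\in[D/2,D/2+1]$ such that $R-t$ is an integer; this integer is at least $3$. Proposition 5 gives
$$f(\gamma(t+t_1))-f(\gamma(t))\ge3t_1\epsilon-C\epsilon e^{-D/4}.$$
For large $D$ this contradicts (9).

Hence $\rho_0>D/2$. Now (11) yields
$$\rho(\bar\gamma(D))\le\max\{0,\rho_0-2D\}+2\le\rho_0-D/2+2.$$
By (10), $\rho(\gamma(D))\le\rho_0-D/2+C$. This is at most $\rho_0-D/3$ for large $D$. □

### 5.2 The iterates

Run DCPPA on the function (7), with any differentiable decomposition and any positive stepsizes.

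**Proposition 8** *Every step satisfies $\delta_k\le60$. Suppose that $W_k:=\|w^k\|\ge4G$. Let $\nu$ be the unit vector field along $\gamma_k$ pointing toward $y^k$, and let $\tau_k=\int_0^{\delta_k}\|\dot\gamma_k^\perp\|\,dt$, where $\perp$ refers to $\nu$. Then $\nu(0)=w^k/W_k$, $w^{k+1}\ne0$, and*
$$f(x^k)-f(x^{k+1})\ge\tfrac12W_k\tau_k^2,\tag{12}$$
$$\int_0^{\delta_k}\|\nabla_t\nu\|\,dt+\angle\big(\nu(\delta_k),w^{k+1}\big)\le\kappa\tau_k+\frac{6G}{W_k}.\tag{13}$$

*Proof* By (3), the derivative of $(h+Q_k)\circ\gamma_k$ is $0$ at the initial point and at most $G$ at the final point. The derivatives of both summands are nondecreasing. That of $h$ increases by at least $\delta_k/30-1$, by (8), and that of $Q_k$ by at least $\delta_k/c_k$. Consequently $\delta_k\le60$ and $\delta_k\le c_kG$.

If $W_k\ge4G$, it follows that
$$d(\gamma_k(t),y^k)\ge c_k(W_k-G)\ge c_kW_k/2.$$
Theorem 1 then gives $\operatorname{Hess}Q_k(\dot\gamma_k,\dot\gamma_k)\ge\frac12W_k\|\dot\gamma_k^\perp\|^2$. So (12) follows from (4) and the Cauchy–Schwarz inequality.

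Theorem 1 also gives
$$\int_0^{\delta_k}\|\nabla_t\nu\|\,dt\le\Big(\kappa+\frac2{c_kW_k}\Big)\tau_k\le\kappa\tau_k+\frac{2G}{W_k},$$
where we used $\tau_k\le\delta_k\le c_kG$. Finally, $-\operatorname{grad}Q_k(x^{k+1})$ has direction $\nu(\delta_k)$ and norm at least $W_k/2\ge2G$. By (3), it differs from $w^{k+1}$ by at most $G$. Thus $w^{k+1}\ne0$, and the angle in (13) is at most $\arcsin(2G/W_k)\le\pi G/W_k$. □

Set $S=D+61$.

**Proposition 9** *There is $\eta>0$, depending only on $\kappa$, with the following property. Suppose that $r(x^i)\ge D+3$, and let $m>i$ be the first index with $d(x^m,x^i)\ge D+1$. If, for some $W>0$,*
$$\|w^k\|\ge W\quad(i\le k<m),\qquad m-i\le\eta W/\epsilon,$$
*then $\rho(x^m)\le\rho(x^i)-1$.*

*Proof* Since $m-i\ge1$, we have $W\ge\epsilon/\eta\ge4G$ when $\eta$ is small. Let $X:[0,T]\to M$ traverse $\gamma_i,\dots,\gamma_{m-1}$, carrying the vector fields $\nu$ of Proposition 8. At each intermediate vertex, let $X$ pause while $\nu$ rotates to the direction of the next $w^k$.

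Balls are convex and $\delta_k\le60$, so $X$ stays within distance $S$ of $x^i$. By (12),
$$\sum_{k=i}^{m-1}\tau_k\le\Big(\frac{2(m-i)\,(f(x^i)-f(x^m))}{W}\Big)^{1/2}\le(2C_0S\eta)^{1/2}.$$
Together with (13), this bounds the number $\beta$ of Proposition 1 by
$$e^{2\kappa(S+1)}\big[(1+\kappa)(2C_0S\eta)^{1/2}+6C_0\eta\big].$$
Choose $\eta$ so small that this is at most $t_1/(2C_0)$, which is less than $1$.

Proposition 1 gives $d(X(t),\Gamma(s(t)))\le\beta$ for all $t$, and hence $D<|s(T)|<S+1$. Reversing $\Gamma$ and the sign of $s$ if necessary, assume that $s(T)>D$.

The continuous function $s$ first attains the values in $[0,D]$ in increasing order, and $f\circ X$ is nonincreasing by Proposition 3. Therefore
$$f(\Gamma(t'))\le f(\Gamma(t))+2G\beta\le f(\Gamma(t))+t_1\epsilon\qquad(0\le t\le t'\le D).$$
Proposition 7 yields $\rho(\Gamma(D))\le\rho(x^i)-D/3$. Since $d(x^m,\Gamma(D))\le63$ and $D\ge400$, we conclude that
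$$\rho(x^m)\le\rho(x^i)-D/3+126\le\rho(x^i)-1.\qquad\square$$

**Theorem 4** *Let $M$ be a Hadamard manifold of dimension at least two with $-\kappa^2\le K\le-1$, and let $x^0\in M$. There is $a>0$, depending only on $\kappa$, such that whenever $0<\epsilon\le a\min\{L,\Delta\}$, there is a smooth $f\in\mathcal F(L,\Delta)$ with compact sublevel sets for which*
$$N_\epsilon\ge a\,\frac{L\Delta^2}{\epsilon^3}$$
*for every differentiable decomposition of $f$ and every choice of positive stepsizes.*

*Proof* Take $L=1$ and the function (7). Its sublevel sets are compact by Proposition 5. We may assume that $N=N_\epsilon$ is finite, and then $r(x^N)<2$.

Set $k_0=0$. As long as $r(x^{k_j})\ge D+3$, let $k_{j+1}$ be the first later index with $d(x^{k_{j+1}},x^{k_j})\ge D+1$. This index exists and is at most $N$, because $d(x^N,x^{k_j})>D+1$. The construction ends at some $J$ with $r(x^{k_J})<D+3$. For $j<J$, call the indices $k_j\le k<k_{j+1}$ the $j$th *passage*. The points $x^{k_j},\dots,x^{k_{j+1}}$ lie within distance $S$ of $x^{k_j}$.

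Put $W=\ell/(240(2S+1))$. By (8), any two iterates with $\|w^k\|<W$ are at distance at most $30(2W+1)$ from each other. If some passage contains such an iterate, discard the first and last such passages and all those between them. The two ends of the discarded block are at distance at most
$$E:=60W+4S.$$

Call a remaining passage *fast* if it has at most $\eta W/\epsilon$ steps, and *slow* otherwise. Let $n_f$ and $n_s$ be the numbers of fast and slow passages. The total change in $r$ gives
$$\ell-S\le S(n_f+n_s)+E.$$
By Proposition 9, a fast passage decreases $\rho$ by at least $1$. A slow passage increases it by at most $2S$, and the discarded block by at most $2E$. Since $\rho(x^0)=0$ and $\rho\ge0$,
$$n_f\le2Sn_s+2E.$$
These two inequalities imply
$$\ell\le S(2S+1)n_s+(2S+1)E+S=S(2S+1)n_s+\frac\ell4+4S(2S+1)+S.$$
For large $\ell$ we obtain $n_s\ge\ell/(2S(2S+1))$. Hence
$$N\ge n_s\,\frac{\eta W}\epsilon\ge\frac{\ell^2}{C\epsilon}=\frac{\Delta^2}{100\,C\epsilon^3}.$$
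The rescaling described after (3) gives the result for general $L$. □

Theorems 3 and 4 answer the question of the Introduction.

**Corollary 1** *Under the assumptions of Theorem 4, with $a\le1/\kappa$,*
$$a\,\frac{L\Delta^2}{\epsilon^3}\le\sup_{f\in\mathcal F(L,\Delta)}\ \inf_{(g,h),\,\{c_k\}}N_\epsilon\le50\kappa\,\frac{L\Delta^2}{\epsilon^3},$$
*where the infimum is over all differentiable decompositions of $f$ and all positive stepsizes.*

## 6 Example and application

Both stepsize rules in item 1 of Theorem 3 may take steps of order $\epsilon$. We now show that, for the standard decomposition, a fixed lower bound on the stepsizes costs a further power of $\epsilon$.

### 6.1 Example

Let $M=\mathbb H$ be the Poincaré half-plane, of curvature $-1$. Use polar coordinates $(r,\theta)$ about $x^0$, and put
$$z=\sinh r\sin\theta,\qquad \xi=\operatorname{arsinh}z.$$
The function $\xi$ is the signed distance to a geodesic through $x^0$. Thus $\|\operatorname{grad}\xi\|=1$ and $\|\operatorname{Hess}\xi\|\le1$.

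Take $L=1$ and fix $b>0$. Constants $C$ now depend only on $b$, and $\epsilon$ and $\epsilon/\Delta$ are small in terms of $b$. Set
$$\mu=\frac b{1+b},\quad A=\frac{100}\mu,\quad\bar r=4A^2,\quad\zeta(t)=(t+\bar r)^{-1/2},\quad R=\Big(\frac\Delta{50A\epsilon}\Big)^2\ge\bar r+3.$$
Note that $A\zeta\le1/2$ on $[0,\infty)$ and $A\zeta\ge1/3$ on $[0,\bar r+1]$. Define $\theta_1\in(0,\pi/2)$ by $\sinh(\bar r-1)\sin\theta_1=\zeta(\bar r-1)$.

Choose the following smooth functions, with first and second derivatives bounded by $C$.

- $\psi$ on $[-2,\infty)$ satisfies $\psi(0)=0$ and $0\le\psi'\le A\zeta$, with $\psi'=A\zeta$ on $[-2,R]$ and $\psi'=0$ on $[R+1,\infty)$.
- $\lambda$ equals $0$ on $[0,\bar r]$ and $1$ on $[\bar r+1,\infty)$, with $0\le\lambda'\le2$.
- $\chi\ge-2$ satisfies $\chi(t)=t$ for $t\ge-1$ and is constant for $t\le-2$.
- $\omega$ takes values in $[0,1]$, and equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

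The function $m=r\,[1-\omega(r)(1-\cos(\theta-\theta_1))]$ is smooth on $\mathbb H$ and equals $r$ for $r\ge2$. Along the ray $\theta=\theta_1$ it equals $r$ and has gradient $\partial_r$. Define
$$f=10\epsilon\,\big[\lambda(r)\chi(\xi)-\psi(m)\big].\tag{14}$$
Since $|\xi|\le r$, the gradient and Hessian of $f$ are bounded by $C\epsilon$. Also
$$f(x^0)-\inf f\le10\epsilon\,(2A\sqrt{R+1}+2)\le\Delta.$$
So $f\in\mathcal F(1,\Delta)$.

At points with $2\le r\le R$, $\xi\ge-1$ and $|\theta|<\pi/2$, write
$$\operatorname{grad}f=-F\,\partial_r+P\,\frac{\partial_\theta}{\sinh r}.$$
Differentiation gives
$$F=10\epsilon\Big[A\zeta(r)-\lambda'(r)\xi-\lambda(r)\frac{z\coth r}{\cosh\xi}\Big],\qquad P=10\epsilon\lambda(r)\frac{\cos\theta}{\cosh\xi}\in[0,10\epsilon].$$
The two subtracted terms have the sign of $z$, and their sum has absolute value at most $4|z|$. Hence
$$F\le10\epsilon A\zeta(r)\ \text{ if }z\ge0,\qquad F\ge5\epsilon A\zeta(r)\ \text{ if }z\le8\zeta(r).\tag{15}$$

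Let $\Omega_0$ be the ray $\theta=\theta_1$, including $x^0$, and put
$$\Omega_1=\{0<\theta\le\theta_1,\ z\ge\zeta(r)\},\qquad\Omega=\Omega_0\cup\Omega_1.$$
The set $\Omega$ is closed. Points of $\Omega_1$ have $r\ge\bar r-1$, and points of $\Omega_0$ with $r\ge\bar r-1$ belong to $\Omega_1$.

**Proposition 10** *We have $\|\operatorname{grad}f\|>\epsilon$ on $\Omega\cap\{r\le R\}$. For the standard decomposition, if $x^k\in\Omega$, $r_k\le R-1$ and $c_k\ge b$, then*
$$x^{k+1}\in\Omega,\qquad r_{k+1}^{3/2}\le r_k^{3/2}+15A\epsilon.\tag{16}$$

*Proof* The gradient bound is checked on three sets.

- On $\Omega_0\cap\{r\le\bar r\}$, the norm is $10\epsilon A\zeta(r)>\epsilon$.
- On $\Omega_1\cap\{r\le\bar r+1\}$, the definition of $\theta_1$ gives $z\le8\zeta(r)$. So $F\ge5\epsilon/3$ by (15).
- On $\Omega_1\cap\{\bar r+1\le r\le R\}$, the gradient is $10\epsilon(\operatorname{grad}\xi-A\zeta\,\partial_r)$, of norm at least $5\epsilon$.

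Write $x^k=(r,\theta)$, $x^{k+1}=(r',\theta')$, $c=c_k$ and $\mu_k=c/(1+c)\in[\mu,1)$. Then $y^k=((1+c)r,\theta)$.

*Case 1: $r<\bar r-1$.* Then $x^k\in\Omega_0$. The equation $t-r=10\epsilon\mu_kA\zeta(t)$ has a solution $t\in(r,r+5\epsilon]$. The point $(t,\theta_1)$ satisfies the optimality condition of Step 3, so it is $x^{k+1}$.

*Case 2: $x^k\in\Omega_1$.* By (5), $\delta_k\le C\epsilon\le1/2$. So the formulas for $F$ and $P$ apply at $x^{k+1}$, and we evaluate them there. Put
$$v=\operatorname{grad}g(x^{k+1})=(r'-F)\,\partial_r+P\,\frac{\partial_\theta}{\sinh r'}.$$
Then $y^k=\exp_{x^{k+1}}(cv)$ and $r'-F\ge r'/2$. Since $P\ge0$, we have $\theta'\le\theta$.

Convexity of the distance to $x^0$ and the triangle inequality give
$$r'+c(r'-F)\le(1+c)r\le r'+c\|v\|\le r'+c\Big(r'-F+\frac{P^2}{r'}\Big).$$
That is,
$$\mu_k\Big(F-\frac{P^2}{r'}\Big)\le r'-r\le\mu_kF.\tag{17}$$

In the triangle $x^0,x^{k+1},y^k$, the angle at $x^{k+1}$ is obtuse and has sine $P/\|v\|$. The hyperbolic law of cosines gives $\cosh((1+c)r)\ge\cosh r'\cosh(c\|v\|)$, and hence $\sinh((1+c)r)\ge\sinh r'\cosh(c\|v\|)$. The law of sines now gives
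$$\sinh r'\,\sin(\theta-\theta')\le\frac P{\|v\|}\le\frac{20\epsilon}{r'}.\tag{18}$$

Let $\bar\zeta=\zeta(r')$, and note that $1/r'\le3\bar\zeta^2$. Suppose that $z(x^{k+1})<\bar\zeta$. Then (15) and (17) give
$$r'-r\ge4\mu\epsilon A\bar\zeta=400\epsilon\bar\zeta.$$
Using $\sin\theta\le\max\{0,\sin\theta'\}+\sin(\theta-\theta')$ and (18), we obtain
$$z(x^k)\le\frac{\sinh r}{\sinh r'}\Big(\bar\zeta+\frac{20\epsilon}{r'}\Big)\le e^{-400\epsilon\bar\zeta}\,(1+60\epsilon\bar\zeta)\,\bar\zeta<\bar\zeta\le\zeta(r).$$
This contradicts $x^k\in\Omega_1$. Thus $z(x^{k+1})\ge\bar\zeta$, and $x^{k+1}\in\Omega_1$.

In both cases $r'-r\le10\epsilon A\zeta(r')$; in Case 2 this follows from (15) and (17). If $r'>r$, then
$$r'^{\,3/2}-r^{3/2}\le\tfrac32\sqrt{r'}\,(r'-r)\le15A\epsilon.$$
If $r'\le r$, the inequality in (16) is trivial. □

**Theorem 5** *Let $M=\mathbb H$ and $L,b>0$. There is $a>0$, depending only on $bL$, such that whenever $0<\epsilon\le a\min\{L,\Delta\}$, there is a smooth $f\in\mathcal F(L,\Delta)$ for which the standard decomposition, with any stepsizes $c_k\ge b$, gives*
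$$N_\epsilon\ge a\,\frac{L\Delta^3}{\epsilon^4}.$$
*By item 2 of Theorem 3, this order is exact.*

*Proof* Rescale to $L=1$, which replaces $b$ by $bL$, and take the function (14). By Proposition 10, the iterates remain in $\Omega$ and have gradient norm greater than $\epsilon$ until $r_k$ first exceeds $R-1$. By (16), this takes at least
$$\frac{(R-1)^{3/2}}{15A\epsilon}\ge\frac{\Delta^3}{C\epsilon^4}$$
iterations. □

### 6.2 Application to the Busemann DC algorithm

Ferreira, Gonçalves, Louzeiro, Németh and Zhu [12] obtain convex subproblems by replacing $h$ with a minorant built from a Busemann function. Let $\mathcal B_k$ be the Busemann function of the ray from $x^k$ in the direction $w^k=\operatorname{grad}h(x^k)$, normalized by $\mathcal B_k(x^k)=0$. The resulting iteration is
$$x^{k+1}\in\arg\min_{x\in M}\{g(x)+\|w^k\|\,\mathcal B_k(x)\},\tag{19}$$
where the second term is omitted if $w^k=0$.

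**Corollary 2** *The conclusion of Theorem 4 holds for every sequence generated by (19) with a differentiable decomposition. The lower bound of Theorem 5 holds, with an absolute constant $a$, for (19) with the standard decomposition.*

*Proof* When $-\kappa^2\le K\le-1$, Busemann functions are $C^2$, have unit gradient, and satisfy
$$\|v^\perp\|^2\le\operatorname{Hess}\mathcal B_k(v,v)\le\kappa\|v^\perp\|^2,$$
where $\perp$ refers to the gradient; see [22]. Take $Q_k=\|w^k\|\mathcal B_k$ and $\nu=-\operatorname{grad}\mathcal B_k$. Then (3), Proposition 3 and the bound $\delta_k\le60$ hold with the same proofs. The displayed Hessian bounds and $-\operatorname{grad}Q_k=W_k\nu$ give (12) and (13). The rest of Sect. 5 uses nothing else about the iteration.

For the second assertion, take $L=1$ and the function (14) with $b=1$. As $c\to\infty$,
$$\frac1{2c}\Big[d^2\big(\cdot,\exp_{x^k}(cw^k)\big)-c^2\|w^k\|^2\Big]\longrightarrow\|w^k\|\,\mathcal B_k$$
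locally uniformly. Here $g$ is strongly convex, because $\|\operatorname{Hess}f\|\le C\epsilon<1$. So the step (19) is the limit of the DCPPA steps from $x^k$ as $c\to\infty$. The conditions (16) are closed and therefore hold for (19). The proof of Theorem 5 now applies. □

*Remark 2* Two cases are not settled here. Theorem 4 does not cover nondifferentiable $h$ with freely chosen subgradients. Also, if the stepsizes are bounded below by a fixed constant but the differentiable decomposition may be adapted to $f$, our results only place the worst-case exponent under pinched negative curvature between $3$ and $4$.
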